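# Optimality Violations Do Not Improve the Worst-Case Complexity of Primal Dual Coordinate Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a primal-dual coordinate method can gain by choosing instances according to their optimality violations, as proposed by Shibagaki and Takeuchi (2017). We give the method an oracle that, for the price of one iteration, scores all $n$ current violations exactly and returns the winner. This covers the Gauss–Southwell rule and violation-based sampling refreshed at every iteration. We prove that every randomized method with this oracle needs $\Omega(R\sqrt{n/(\lambda\gamma)}\log(1/\varepsilon))$ iterations on ill-conditioned ridge regression, when $n$ is polynomially large in $R^2/(n\lambda\gamma)$ and $1/\varepsilon$. Uniform sampling attains this bound, so the violations do not save even a logarithmic factor. No span or obliviousness assumption is made. The best earlier bound we know of that applies to this oracle is smaller by a factor of $n$.

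## 1 Introduction

This paper concerns regularized empirical risk minimization with $n$ instances $x_i\in\mathbb R^d$,

$$\min_w\Big\{P(w):=\frac1n\sum_{i\in[n]}f_i(x_i^\top w)+\lambda g(w)\Big\},\tag{1}$$

where each $f_i$ is convex and $1/\gamma$-smooth and $g$ is 1-strongly convex. The matrix $X$ has rows $x_i^\top$, and $\|x_i\|\le R$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm.

Our lower bound already holds for ridge regression, where $f_i(t)=(t-y_i)^2/(2\gamma)$ and $g(w)=\|w\|^2/2$. Its dual problem is

$$\max_\alpha\Big\{D(\alpha):=\frac1n\Big(y^\top\alpha-\frac\gamma2\|\alpha\|^2\Big)-\frac\lambda2\|w(\alpha)\|^2\Big\},\qquad w(\alpha):=\frac{X^\top\alpha}{\lambda n}.\tag{2}$$

The solutions are $\alpha^*=(\gamma I+XX^\top/(\lambda n))^{-1}y$ and $w^*=w(\alpha^*)$. We measure conditioning by

$$\chi:=\frac{R^2}{n\lambda\gamma}.$$

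With uniform sampling, the Stochastic Primal Dual Coordinate (SPDC) method of Zhang and Xiao (2015) takes $O(n+n\sqrt\chi)$ iterations per digit of accuracy. Shibagaki and Takeuchi (2017) analyzed SPDC under arbitrary sampling. They proposed ovsSPDC, which favors instances with a large *optimality violation*

$$\kappa_i:=|\alpha_i+f_i'(x_i^\top w)|.$$

It is faster in their experiments, but their bounds show no gain from the violations. They refresh the violations only once per pass, and set aside refreshing at every iteration as too expensive. This leaves a basic question. If selection by the current violations were free, could any method beat $n\sqrt\chi$ iterations per digit?

Table 1: Lower bounds for ill-conditioned quadratic problems.

| | Updates allowed | Choice of coordinate | Lower bound |
|---|---|---|---|
| Lee and Sidford (2013) | span condition | random | accelerated coordinate rate |
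| Arjevani and Shamir (2016) | oblivious | independent of the data | accelerated coordinate rate |
| Dereziński et al. (2026), Shamir (2026) | arbitrary | full gradient given | $\sqrt\chi\log(1/\varepsilon)$ |
| This paper | arbitrary | by exact current violations | $n\sqrt\chi\log(1/\varepsilon)$ |

**Our contributions** Our main contribution is a negative answer that is tight up to a constant (§3). It follows from a stronger statement: $\Omega(\sqrt\chi\log(1/\varepsilon))$ stages are necessary, where one stage may adaptively select a small constant fraction of the instances and make superlinearly many updates on them.

Our second contribution is to apply the bound to violation-based sampling, greedy selection and working sets (§4). We also show that it fails for completely unrestricted selection rules. In particular, it cannot be proved by counting the bits in the selected index.

Proofs are in Appendix A, apart from short arguments given in place.

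## 2 Related Works

We first fix the model in which we compare results.

**Definition 1** (Selection oracle). *A method knows $n,R,\lambda,\gamma,y$ and learns about $X$ only through calls. In a call it supplies $\beta\in\mathbb R^n$ and quasi-convex scores $s_1,\dots,s_n:\mathbb R\to[-\infty,\infty]$. The oracle returns the smallest index $i$ maximizing $s_i(x_i^\top w(\beta))$, together with the exact number $x_i^\top w(\beta)$. The method finally outputs $\alpha\in\mathbb R^n$. Its choices are arbitrary Borel functions of the earlier answers and a random seed.*

Quasi-convex means that all sublevel sets are intervals. Every nondecreasing function of $\kappa_i$ is such a score, at any dual point. Constant scores request a prescribed index, and we call this a *plain call*. One plain call can give $\|x_i\|$, and $n$ plain calls give all violations and the duality gap.

The vector $x_i$ itself is not returned, since $n$ calls would then reveal the problem. This does not restrict SDCA, Quartz or SPDC on ridge regression. Started at zero, they keep their primal iterates in the form $w(\beta)$ with $\beta$ known.

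**Definition 2** (Stage). *Let $\delta:=10^{-5}$. A method uses $k$ stages if, on every problem and for every seed, it divides its calls into at most $k$ consecutive groups, each of which has at most $n^{17/16}$ calls and returns at most $\delta n$ distinct indices. It decides when to end a group from the answers so far.*

### 2.1 Selection by violations

Nutini et al. (2015) showed that the Gauss–Southwell rule can be up to $n$ times faster than uniform sampling. Stich et al. (2017) gave a function on which it gains only a constant per step. Their example concerns one non-accelerated algorithm. Csiba et al. (2015) introduced violation-based probabilities for SDCA. Lu et al. (2018) combined greedy selection with acceleration. They proved the uniform-sampling rate for a semi-greedy method and observed much faster convergence for a fully greedy one.

### 2.2 Lower bounds

Lee and Sidford (2013) use a chain on which progress requires drawing the next coordinate, and they remark that they do not know whether their span condition is necessary. A selection oracle finds that coordinate in one call. The bounds of Arjevani and Shamir (2016) exclude data-dependent choices. Those of Woodworth and Srebro (2016) use general high-dimensional components, and their oracle does no selection.

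Following Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) proved that randomized methods need $\Omega(\sqrt\chi\log(1/\varepsilon))$ matrix-vector products. One product simulates one call, so this bound applies to Definition 1. As in Simchowitz et al. (2018) and Braverman et al. (2020), our hard problem is built from a Gaussian matrix. Here, however, each answer also reveals $n-1$ inequalities, and a run makes more comparisons than the matrix has entries.

## 3 Lower bound with free selection

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $Z$ be a standard Gaussian vector in $\mathbb S$, fix a unit vector $b$, and set

$$A:=\sqrt{2/n}\,Z,\quad \omega:=5/\chi,\quad z:=2+3\omega,\quad H:=zI-A,\quad \eta:=\sqrt{z^2-4}.$$

On the event $\mathcal G:=\{\|A\|_{\rm op}<2+\omega\}$, define a problem with $d=n$ by

$$X:=\Big(\frac{\lambda\gamma n}{\omega}\big((2+2\omega)I-A\big)\Big)^{1/2},\qquad y:=\frac\gamma\omega b.\tag{3}$$

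For $\chi\ge15$ we have $\|X\|_{\rm op}\le R$, $\alpha^*=H^{-1}b$ and $\eta\le9/\sqrt\chi$. Both $XX^\top$ and $H$ have condition number at most $\chi$. Moreover,

$$x_i^\top w(\beta)=\frac\gamma\omega\big[(2+2\omega)\beta-A\beta\big]_i.\tag{4}$$

Outside $\mathcal G$ we answer calls by (4) as well, and cut off a stage when it reaches its call limit.

Put $\phi(t):=1/\max\{z-t,2\omega\}$ and $\xi:=\phi(A)b$, so that $\xi=\alpha^*$ on $\mathcal G$. For a deterministic method, let $\hat\xi_k$ be the conditional mean of $\xi$ given the answers of the first $k$ stages. Below, $C_0$ is a sufficiently large absolute constant.

**Lemma 3.** *Assume $C_0\le\chi\le n^{1/200}$, and define $V_k:=\mathbb E\|\xi-\hat\xi_k\|^2$. If $k+1\le n^{1/32}$, then*

$$V_{k+1}\ge(1-20\eta)V_k-O(n^{-1/50}).$$

The proof compares two averaged Rayleigh quotients of $H$. The error $\xi-\hat\xi_k$ has quotient about $\eta$, whatever the method has asked (Lemma 16). The change $\hat\xi_{k+1}-\hat\xi_k$ has quotient at least about $0.2$ (Lemma 18). Since the change is a difference of two errors, it must be short.

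We say that a method is *$\varepsilon$-accurate* if one of the following holds on all ridge regression problems with parameters $n,R,\lambda,\gamma$ and $d=n$:

- (a) $\mathbb E\|\alpha-\alpha^*\|^2\le\varepsilon\|\alpha^*\|^2$, where $\varepsilon\le1/2$;
- (b) $\mathbb E\|w(\alpha)-w^*\|^2\le\varepsilon\|w^*\|^2$, where $\varepsilon\le\chi^{-2}$;
- (c) $\mathbb E[D(\alpha^*)-D(\alpha)]\le\varepsilon\,(D(\alpha^*)-D(0))$, where $\varepsilon\le\chi^{-2}$.

**Theorem 4.** *Assume $C_0\le\chi\le n^{1/200}$ and $\varepsilon\ge n^{-1/100}$. If an $\varepsilon$-accurate method uses $k$ stages, then*

$$k\ge\frac{\sqrt\chi\,\log(1/\varepsilon)}{1440}.$$

Any $\lfloor\delta n\rfloor$ consecutive calls form a stage, which gives the main result.

**Theorem 5.** *There is an absolute constant $c>0$ such that, under the assumptions of Theorem 4, every $\varepsilon$-accurate method making at most $T$ calls satisfies*

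$$T\ge c\,n\sqrt\chi\,\log\frac1\varepsilon=c\,R\sqrt{\frac n{\lambda\gamma}}\,\log\frac1\varepsilon.$$

**Comparison with uniform sampling**

**Remark 6.** *The accelerated coordinate method of Lin et al. (2014), applied to (2), makes one uniformly sampled plain call per iteration. After $T$ iterations its expected dual suboptimality is at most $2(1-1/(n\sqrt{1+\chi}))^T$ times the initial one. So in the range of Theorem 5, the complexity for criterion (c) is $\Theta(n\sqrt\chi\log(1/\varepsilon))$ both with and without free selection.*

**Comparison with SPDC under arbitrary sampling**

**Remark 7.** *For mini-batch size $a=1$ and uniform probabilities, Theorem 5 of Shibagaki and Takeuchi (2017) has dominant factor $n+n\sqrt\chi$. No choice of probabilities improves this by more than a constant in the worst case. We do not rely on their bounds for $a>1$. Their inequalities (15) and (16) replace the squared norm of a sum by the sum of squared norms, which is not valid in general.*

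**Remark 8** (Scope). *The constants and exponents are not optimized. The theorem concerns the worst case, so it is consistent with gains on structured data, such as the problems with sparse dual solutions on which ovsSPDC was tested.*

## 4 Examples of Selection Rules

### 4.1 Sampling based on optimality violations

**Proposition 9.** *Let $\pi_i:\mathbb R\to[0,\infty)$ be quasi-convex, and suppose $S:=\sum_j\pi_j(x_j^\top w(\beta))>0$. One call draws $i$ with probability $\pi_i(x_i^\top w(\beta))/S$.*

*Proof.* Use the scores $\pi_i/E_i$, where the $E_i$ are independent standard exponential variables. The reciprocal scores are independent exponentials with rates $\pi_i(x_i^\top w(\beta))$. Each is the smallest with probability proportional to its rate. ∎

This includes $p_i\propto\kappa_i^q\|x_i\|$ for every $q>0$, refreshed at each iteration. The oracle does not return $S$ exactly, but two further calls estimate it without bias. Their winning reciprocal scores $t_1,t_2$ are independent exponentials of rate $S$, so $\mathbb E[1/(t_1+t_2)]=S$.

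**Corollary 10.** *Consider SPDC started at zero, with mini-batch size $a$ and all violations recomputed every $\lceil n/a\rceil$ iterations, as in ovsSPDC. Let it choose each instance by an arbitrary call, and set its step sizes and extrapolation from everything it has seen. Under the assumptions of Theorem 4, it needs $\Omega((n/a)\sqrt\chi\log(1/\varepsilon))$ iterations to be $\varepsilon$-accurate.*

*Proof.* Including the norms and the recomputations, $T$ iterations take at most $2aT+2n$ calls. Apply Theorem 5, whose bound exceeds $4n$ when $C_0$ is large. ∎

### 4.2 Greedy selection and working sets

The scores $\kappa_i$ give the Gauss–Southwell rule, and rescaling them gives its Lipschitz-weighted version. Theorem 5 therefore covers the accelerated greedy and semi-greedy methods of Lu et al. (2018), applied to (2).

The $a$ largest violations are found with $a$ calls, by giving score $-\infty$ to indices already returned. Consider an outer iteration that selects the $\lfloor\delta n\rfloor$ worst violators and then makes up to $n^{17/16}-n$ updates on them. This is one stage. By Theorem 4, such a working-set method needs $\Omega(\sqrt\chi\log(1/\varepsilon))$ outer iterations, whatever momentum it uses between them.

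### 4.3 Unrestricted rules

Some restriction on the selection rule is necessary, because an index can serve as a message.

**Proposition 11.** *Suppose the returned index may be any chosen function of the whole vector $Xw(\beta)$. For fixed $\chi$ and $\varepsilon$, criterion (a) can be met with $O_{\chi,\varepsilon}(n/\log n)$ calls on every problem with $\|X\|_{\rm op}\le R$, including those in (3).*

# A Proofs

## A.1 Notation and standard facts

Until §A.9 we assume $C_0\le\chi\le n^{1/200}$. Thus $n$ is large and $\eta\le1/40$. The symbol $C$ and the constants in $O(\cdot)$ are absolute. We write $\Pi_{\mathcal M}$ for the orthogonal projection onto a subspace $\mathcal M$.

A *cell measure* is a probability measure on an affine subspace $F\subseteq\mathbb S$ with density proportional to $e^{-\|Z\|^2/2}1_Q(Z)$, where $Q$ is an intersection of finitely many open or closed half-spaces. We use the following published facts.

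- **(F1)** Under a cell measure, an $L$-Lipschitz real function $\psi$ satisfies $\operatorname{Var}\psi\le L^2$ and $\mathbb Ee^{s(\psi-\mathbb E\psi)}\le e^{s^2L^2/2}$ for all real $s$. In particular $\operatorname{Cov}Z\preceq I$ (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).
- **(F2)** If nonnegative measurable functions satisfy $\psi_0(\frac{v+v'}2)\ge\sqrt{\psi_1(v)\psi_2(v')}$ for all $v,v'$, then $\int\psi_0\ge(\int\psi_1\int\psi_2)^{1/2}$. This is the Prékopa–Leindler inequality. It implies that linear images of log-concave laws are log-concave.
- **(F3)** The standard deviation of a nonnegative log-concave random variable is at most its mean (Barlow et al., 1963).
- **(F4)** An $L$-Lipschitz real function, applied spectrally, is $L$-Lipschitz on $\mathbb S$ (Bhatia, 1997).
- **(F5)** $\Pr(\|A\|_{\rm op}\ge2+t)\le2e^{-nt^2/4}$ (Davidson and Szarek, 2001). The expected spectral distribution function of $A$ is uniformly within $O(n^{-1/4})$ of that of the semicircle law on $[-2,2]$ (Bai, 1993).

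The function $\phi$ is monotone and $\chi^2$-Lipschitz, with values in $(0,\chi]$. Hence $\|\xi\|\le\chi$, and $\xi$ is an $\ell$-Lipschitz function of $Z$, where

$$\ell:=\chi^2\sqrt{2/n}.$$

Put $m:=(z-\eta)/2\in[79/80,1]$ and $\tau:=\frac1n\operatorname{tr}\phi(A)$. The semicircle integrals of $\phi$ and $\phi^2$ are $m$ and $m/\eta$. Since $\tau$ is $\ell/\sqrt n$-Lipschitz, (F1) and (F5) give

$$\mathbb E|\tau-m|=O(\chi n^{-1/4}),\qquad \mathbb E\tfrac1n\operatorname{tr}\phi(A)^2=m/\eta+O(\chi^2n^{-1/4}).\tag{5}$$

Also $\Pr(\mathcal G^c)\le2e^{-\sqrt n}$ and $\mathbb E\|A\|^2=n+1$. Splitting along $\mathcal G$ shows that, for any random vector $v$ with $\|v\|\le2\chi$ and any event $\mathcal E$,

$$\Pr(\mathcal E)=O(n^{-1/32}\log n)\ \Longrightarrow\ \mathbb E\big[1_{\mathcal E}(1+\|A\|_{\rm op})\|v\|^2\big]=O(n^{-1/50}).\tag{6}$$

Until §A.8 the method is deterministic. We pad each stage to exactly $\lfloor n^{17/16}\rfloor$ calls by repeating its last call, or a fixed plain call if the stage is empty.

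## A.2 The posterior

For a cell measure $\mu$, write $\hat Z:=\mathbb E_\mu Z$ and $\Delta:=\dim\mathbb S-\operatorname{tr}\operatorname{Cov}_\mu Z\ge0$.

**Lemma 12.** *Given the answers to the first $t$ calls, the law of $Z$ is almost surely a cell measure with at most $2nt$ half-spaces. Moreover $\mathbb E\Delta=\mathbb E\|\hat Z\|^2\le8t\log n$.*

*Proof.* For $\mathbf i\in[n]^t$, consider the *forced run*, which returns these indices and their values (4) regardless of the scores. Each value is an affine function of $Z$ chosen from the earlier values. By Gram–Schmidt, each value is either redundant or reveals one fresh standard normal coordinate. So, given the forced answers, $Z$ is standard Gaussian on an affine subspace $F_{\mathbf i}$. If $Z_{\mathbf i}$ is the point of $F_{\mathbf i}$ nearest the origin, then $\mathbb Ee^{\|Z_{\mathbf i}\|^2/4}\le2^{t/2}$.

The true run returns $\mathbf i$ exactly when each forced index wins its call. On $F_{\mathbf i}$ the score of each forced index is known. By quasi-convexity, winning confines each of the other $n-1$ values to an interval. This defines an intersection $Q_{\mathbf i}$ of at most $2nt$ half-spaces, on which the two runs agree. The first claim follows.

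Let $q_{\mathbf i}$ be the conditional probability of $Q_{\mathbf i}$ given the forced answers. When the true run returns $\mathbf i$, put $\theta:=\hat Z-Z_{\mathbf i}$, which is orthogonal to $Z_{\mathbf i}$. Jensen's inequality gives

$$e^{\|\theta\|^2}\le\mathbb E_\mu e^{\langle\theta,Z-Z_{\mathbf i}\rangle}\le e^{\|\theta\|^2/2}/q_{\mathbf i}.$$

Thus $\|\hat Z\|^2\le\|Z_{\mathbf i}\|^2+2\log(1/q_{\mathbf i})$.

The exponential moment bound gives $\mathbb E\max_{\mathbf i}\|Z_{\mathbf i}\|^2\le4\log(n^t2^{t/2})$. For the sequence actually returned, the mean of $1/q$ is $\sum_{\mathbf i}\Pr(q_{\mathbf i}>0)\le n^t$, so the mean of $\log(1/q)$ is at most $t\log n$. Hence $\mathbb E\|\hat Z\|^2\le8t\log n$. The identity $\mathbb E\Delta=\mathbb E\|\hat Z\|^2$ is the law of total variance. ∎

Call a cell measure *regular* if it has at most $n^3$ half-spaces, $\Delta\le n^{9/8}$ and $\|\hat Z\|^2\le n^{9/8}$. By Markov's inequality, for $k\le n^{1/32}$,

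$$\Pr(\text{the posterior after $k$ stages is not regular})\le16n^{-1/32}\log n.\tag{7}$$

For regular $\mu$, let $\mathcal L\subseteq\mathbb S$ be the span of the eigenvectors of $\operatorname{Cov}_\mu Z$ with eigenvalue below $1/2$. Then $\dim\mathcal L\le2n^{9/8}$, and $\mathcal L^\perp$ is parallel to $F$.

## A.3 Concentration

A random vector $Y$ is *$L$-concentrated* if $\Pr(Y\in S)\Pr(Y\in S')\le e^{-t^2/(4L^2)}$ for all Borel sets $S,S'$ at distance at least $t$. Applying a Lipschitz map multiplies $L$ by its Lipschitz constant. A real $L$-concentrated variable exceeds its median by $t$ with probability at most $2e^{-t^2/(4L^2)}$, and likewise below. Its mean is therefore within $CL$ of its median.

The next proof applies Maurey's (1991) Prékopa–Leindler argument twice. For a related use of that inequality on parallel slices, see Magazinov and Peled (2020).

**Lemma 13.** *Under a cell measure, $\mathbb E[Z\mid\Pi_{\mathcal J}Z]$ is 1-concentrated for every subspace $\mathcal J\subseteq\mathbb S$. In particular, so is $Z$.*

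*Proof.* Use orthonormal coordinates $(v,v_2)$ on $F$, with $v_2$ running along the kernel of $\Pi_{\mathcal J}$. Let $\rho$ be the density and $\bar\rho(v)$ its marginal. Let $h(v):=\mathbb E[Z\mid v]$ wherever $\bar\rho(v)>0$.

For any $\theta\in\mathbb S$ and $Z,Z'\in F$, convexity of $Q$ gives

$$\rho\Big(\frac{Z+Z'}2\Big)\ge e^{\|Z-Z'\|^2/8}\sqrt{\rho(Z)\rho(Z')}\ge e^{-\|\theta\|^2/2}\sqrt{e^{\langle\theta,Z\rangle}\rho(Z)\,e^{-\langle\theta,Z'\rangle}\rho(Z')}.$$

Apply (F2) in $v_2$ to the slices over $v$ and $v'$, and then Jensen's inequality on each slice. With $\theta=(h(v)-h(v'))/2$, we obtain

$$\bar\rho\Big(\frac{v+v'}2\Big)\ge e^{\|h(v)-h(v')\|^2/8}\sqrt{\bar\rho(v)\bar\rho(v')}.$$

Now apply (F2) to $e^{-t^2/8}\bar\rho$, $\bar\rho\,1_{\{h\in S\}}$ and $\bar\rho\,1_{\{h\in S'\}}$. ∎

A random $\Theta\in\mathbb S$ is *$\sigma$-flat* if $\mathbb E\Theta=0$ and $\mathbb Ee^{|\langle M,\Theta\rangle|/\sigma}\le2$ for every unit $M\in\mathbb S$. This implies $\mathbb E\langle M,\Theta\rangle^2\le2\sigma^2$ and $(\mathbb E\|\Theta\|^4)^{1/4}\le C\sigma n$. If $Y\in\mathbb S$ is $L$-concentrated, then $Y-\mathbb EY$ is $CL$-flat.

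**Lemma 14.** *If $U\in\mathbb R^{n\times p}$ is $L$-concentrated and $\mathbb EUU^\top\preceq L^2I$, then $UU^\top-\mathbb EUU^\top$ is $CL^2$-flat.*

*Proof.* Fix a unit $M\in\mathbb S$. Let $q(U):=\langle M,UU^\top\rangle$, with median $q_0$. Since $\mathbb E\|MU\|^2\le L^2$, the set $S':=\{q\le q_0,\ \|MU\|\le2L\}$ has probability at least $1/4$. Moreover,

$$|q(U)-q(U')|=|\langle M(U+U'),U-U'\rangle|\le(2\|MU'\|+\|U-U'\|)\,\|U-U'\|.$$

So $\{q\ge q_0+L^2t(4+t)\}$ is at distance at least $Lt$ from $S'$, and has probability at most $4e^{-t^2/4}$. The lower tail is symmetric. Thus $(q-q_0)/L^2$ has exponential tails with absolute constants, and so does $(q-\mathbb Eq)/L^2$. ∎

## A.4 Integration by parts in a cell

For a subspace $\mathcal R$ with orthonormal basis $(M_j)$, let $\operatorname{div}_{\mathcal R}\Theta:=\sum_j\langle M_j,\partial_{M_j}\Theta\rangle$. The next lemma shows that Gaussian integration by parts nearly survives the comparisons. Identity (8) in its proof is closely related to the total convex influence of De et al. (2022).

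**Lemma 15.** *Let $\mu$ be regular. Let $\Theta:\mathbb S\to\mathbb S$ be Borel, with $\Theta(Z)$ $\sigma$-flat under $\mu$.*

*(i) If $\dim\mathcal M\le2n^{9/8}$, then $|\mathbb E_\mu\langle Z,\Pi_{\mathcal M}\Theta\rangle|\le3\sigma n^{9/8}$.*

*(ii) If $\mathcal R\subseteq\mathcal L^\perp$ and $\Theta$ is 1-Lipschitz on every translate of $\mathcal R$, then*

$$\mathbb E_\mu\langle Z,\Pi_{\mathcal R}\Theta\rangle=\mathbb E_\mu\operatorname{div}_{\mathcal R}\Theta+O(\sigma n^{9/8}\log n+1).$$

*Proof.* For (i), expand in an orthonormal basis of $\mathcal M$. Each term is a covariance, of absolute value at most $\sqrt2\sigma$ by (F1).

For (ii), consider the facets of the closure of $Q\cap F$ within $F$. Let $\nu_j$ be the outer unit normal of facet $j$. Let $h_j$ be the distance from $\hat Z$ to its hyperplane, and $a_j$ the integral of the density $\rho$ over the facet. The divergence theorem for $(Z-\hat Z)\rho$ gives

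$$\sum_jh_ja_j=\dim F-\operatorname{tr}\operatorname{Cov}_\mu Z\le\Delta.\tag{8}$$

The slack $h_j-\langle\nu_j,Z-\hat Z\rangle$ is nonnegative and log-concave, with mean $h_j$. By (F3) and the definition of $\mathcal L$,

$$h_j^2\ge\operatorname{Var}_\mu\langle\nu_j,Z\rangle\ge\tfrac12\|\Pi_{\mathcal R}\nu_j\|^2.\tag{9}$$

Let $\mathcal T$ consist of an orthonormal basis of $\mathcal R$ and the normalized nonzero vectors $\Pi_{\mathcal R}\nu_j$. Put $s:=10\sigma\log n$, and define the compact convex set

$$\mathcal C:=\{M\in\mathcal R:|\langle M,\theta\rangle|\le s\text{ for all }\theta\in\mathcal T\}.$$

Let $\Phi(Z)$ be the point of $\mathcal C$ nearest to $\Pi_{\mathcal R}\Theta(Z)$. It is bounded and 1-Lipschitz on translates of $\mathcal R$. Integrating by parts along lines parallel to the basis vectors of $\mathcal R$ gives

$$\mathbb E_\mu[\operatorname{div}_{\mathcal R}\Phi-\langle Z,\Phi\rangle]=\sum_j\int_{\text{facet }j}\langle\Phi,\nu_j\rangle\rho.$$

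By (9), $|\langle\Phi,\nu_j\rangle|\le\sqrt2sh_j$ everywhere. By (8), the sum is at most $\sqrt2s\Delta$ in absolute value.

It remains to undo the truncation. Since $|\mathcal T|\le2n^3$, flatness shows that $\Phi\ne\Pi_{\mathcal R}\Theta$ with probability at most $4n^{-7}$. We have $\|\Phi-\Pi_{\mathcal R}\Theta\|\le\|\Theta\|$ and $(\mathbb E_\mu\|Z\|^4)^{1/4}\le Cn$. By Hölder's inequality, the expected inner products with $Z$ differ by $O(\sigma)$. The two divergences agree almost everywhere on the set where the maps agree, and each is at most $n^2$ in absolute value. So their means differ by at most $8n^{-5}$. ∎

## A.5 The error has small energy

The following computation is the usual resolvent calculation of random matrix theory, carried out under the posterior.

**Lemma 16.** *For $k\le n^{1/32}$ and $r_k:=\xi-\hat\xi_k$, we have $\mathbb E[r_k^\top Hr_k]=\eta V_k+O(n^{-1/50})$.*

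*Proof.* Fix a regular posterior $\mu$ and write $r=r_k$. By (F1), $\mathbb E_\mu rr^\top\preceq\ell^2I$. By Lemmas 13 and 14, $\Theta:=rr^\top-\mathbb E_\mu rr^\top$ is $C\ell^2$-flat. Its Lipschitz constant is at most $4\chi\ell\le1$.

We have $\mathbb E_\mu[r^\top Zr]=\mathbb E_\mu\langle Z,\Theta\rangle+\langle\hat Z,\mathbb E_\mu rr^\top\rangle$. The last term is at most $n^{9/16}\sqrt n\,\ell^2$ in absolute value. Lemma 15 with $\mathcal M=\mathcal L$ and $\mathcal R=\mathcal L^\perp$ therefore gives

$$\mathbb E_\mu[r^\top Zr]=\mathbb E_\mu\operatorname{div}_{\mathcal L^\perp}\Theta+O(\ell^2n^{9/8}\log n+1).\tag{10}$$

Outside $\mathcal G$ the divergence is at most $n^2$ in absolute value. On the open set $\mathcal G$ the map $\Theta$ is smooth, with

$$\langle M,\partial_M\Theta\rangle=2r^\top M\,\partial_M\xi,\qquad\partial_M\xi=\sqrt{2/n}\,H^{-1}M\xi.$$

For unit $M$, the first expression is at most $2\ell\|Mr\|$ in absolute value, and $\mathbb E_\mu\|Mr\|\le\ell$. So replacing $\operatorname{div}_{\mathcal L^\perp}$ by $\operatorname{div}_{\mathbb S}$ on $\mathcal G$ changes the mean by at most $4\ell^2n^{9/8}$.

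An orthonormal basis of $\mathbb S$ satisfies $\sum_jM_jBM_j=\frac12((\operatorname{tr}B)I+B)$ for symmetric $B$. Hence on $\mathcal G$,

$$\operatorname{div}_{\mathbb S}\Theta=\sqrt{2/n}\,\big(n\tau\,r^\top\xi+r^\top H^{-1}\xi\big).$$

Multiply (10) by $\sqrt{2/n}$. Using $\mathbb E_\mu[r^\top\xi]=\mathbb E_\mu\|r\|^2$, and $|r^\top H^{-1}\xi|\le2\chi^3$ on $\mathcal G$, we get

$$\mathbb E_\mu[r^\top Ar]=2m\,\mathbb E_\mu\|r\|^2+O\big(\chi^2\,\mathbb E_\mu|\tau-m|+n^{-1/4}+n^2\mu(\mathcal G^c)\big).$$

Average over the answers, using (5), and use (6) and (7) for irregular posteriors. This gives $\mathbb E[r^\top Ar]=2mV_k+O(n^{-1/50})$. Finally, $z-2m=\eta$. ∎

## A.6 The change in one stage has large energy

We first show that reading $\delta n$ entire rows changes the mean of $A$ by a matrix whose top eigenvalue is well below 2. This needs proof because earlier answers couple those rows to the rest of the matrix.

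**Lemma 17.** *Let $\mu$ be regular, and let $J\subseteq[n]$ with $|J|\le\delta n$. Let $A_J$ denote the rows of $A$ indexed by $J$. Put $\tilde A:=A-\mathbb E_\mu A$ and $Y:=\mathbb E_\mu[\tilde A\mid A_J]$. Then*

$$\mu(\lambda_{\max}(Y)\ge1.7)\le2e^{-n/800}.$$

*Proof.* All expectations are under $\mu$. Let $\mathcal J$ be the space of symmetric matrices vanishing on $J^c\times J^c$. Conditioning on $A_J$ is the same as conditioning on $\Pi_{\mathcal J}Z$. By Lemma 13, both $Y$ and $B:=\Pi_{\mathcal J^\perp}Y$ are $\sqrt{2/n}$-concentrated. Both have mean zero.

Decompose $\mathcal J^\perp=\mathcal R\oplus\mathcal M$ orthogonally, with $\mathcal R:=(\mathcal J+\mathcal L)^\perp$. Then $\dim\mathcal M\le\dim\mathcal L$. A Borel function $\Theta$ of $A_J$ is constant along $\mathcal R$. If it is $\sigma$-flat, the two parts of Lemma 15 give

$$\mathbb E\langle B,\Theta\rangle=\sqrt{2/n}\;\mathbb E\langle Z,\Pi_{\mathcal J^\perp}\Theta\rangle=O(\sigma n^{5/8}\log n+n^{-1/2}).\tag{11}$$

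Taking $\Theta=B$ yields $\operatorname{tr}\mathbb EB^2\le K:=Cn^{1/8}\log n$.

Let $W\subseteq\mathbb R^n$ be spanned by the coordinate vectors in $J$ and the eigenvectors of $\mathbb EB^2$ with eigenvalue above $K/(\delta n)$. Then $\dim W\le2\delta n$. Put $\Gamma:=I-\Pi_W$, and let $U$ be the positive part of the matrix $\Gamma Y\Gamma=\Gamma B\Gamma$. By (F4), $U$ is $\sqrt{2/n}$-concentrated. Also

$$\mathbb EU^2\preceq\Gamma(\mathbb EB^2)\Gamma\preceq\frac K{\delta n}I.$$

By Lemma 14, $\Theta:=U^2-\mathbb EU^2$ is $O(K/n)$-flat. Since $\langle B,U^2\rangle=\operatorname{tr}U^3$ and $\mathbb EB=0$, (11) gives

$$\mathbb E\|U\|_{\rm op}^3\le\mathbb E\operatorname{tr}U^3=O(n^{-1/4}\log^2n).\tag{12}$$

Next, $Y-\Gamma Y\Gamma=Y\Pi_W+\Pi_WY\Gamma$, and $\|\Pi_Wv\|+\|\Gamma v\|\le\sqrt2\|v\|$ for every $v$. Therefore

$$\lambda_{\max}(Y)\le\|U\|_{\rm op}+\sqrt2\,\|Y\Pi_W\|_{\rm op}.\tag{13}$$

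For a unit vector $v$, the bound $\operatorname{Cov}Z\preceq I$ gives $\mathbb E\|\tilde Av\|^2\le1+1/n$. The function $\|\tilde Av\|$ is $\sqrt{2/n}$-Lipschitz in $Z$. Take a $1/20$-net of the unit sphere of $W$ with at most $41^{2\delta n}$ points. Jensen's inequality and (F1) give

$$\mathbb E\|Y\Pi_W\|_{\rm op}\le\mathbb E\|\tilde A\Pi_W\|_{\rm op}\le\frac{20}{19}\Big(\sqrt{1+1/n}+\sqrt{8\delta\log41}\Big)\le1.08.$$

By (12) and (13), $\mathbb E\lambda_{\max}(Y)\le1.55$ for large $n$. Since $\lambda_{\max}(Y)$ is $\sqrt{2/n}$-concentrated, its median is at most $1.6$. The tail bound with $t=0.1$ proves the claim. ∎

**Lemma 18.** *For $k+1\le n^{1/32}$ and $u:=\hat\xi_{k+1}-\hat\xi_k$, we have $\mathbb E[u^\top Hu]\ge0.2\,\mathbb E\|u\|^2-O(n^{-1/50})$.*

*Proof.* Condition on the first $k$ stages, and suppose the posterior $\mu$ is regular. The vector $u$ is a Borel function of the answers in stage $k+1$.

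For each $J$ of size $\lfloor\delta n\rfloor$, run this stage with every maximization restricted to $J$. Let $u_J$ be the same Borel function of the resulting answers. By (4), $u_J$ depends only on $A_J$. If $J$ contains every index returned in the true stage, induction over the calls shows that the two runs agree. Hence on $\mathcal G$ we have $u=u_J$ for some $J$.

Fix $J$. Given $A_J$, the law of $Z$ is again a cell measure and $u_J$ is fixed. In the notation of Lemma 17, (F1) gives

$$\mu\big(u_J^\top(\tilde A-Y)u_J>0.1\|u_J\|^2\big)\le e^{-n/400}.$$

There are at most $(e/\delta)^{\delta n}\le e^{n/1600}$ sets $J$. By Lemma 17 and a union bound,

$$u^\top\tilde Au\le1.8\|u\|^2$$

holds on $\mathcal G$ outside an event of $\mu$-probability $3e^{-n/1600}$. Counting sets here, rather than sequences of indices, avoids a loss of $\log n$.

Finally, $\mathbb E_\mu uu^\top\preceq\operatorname{Cov}_\mu\xi\preceq\ell^2I$, so

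$$\big|\mathbb E_\mu[u^\top(\mathbb E_\mu A)u]\big|\le\sqrt{2/n}\,\|\hat Z\|\,\sqrt n\,\ell^2=O(\chi^4n^{-7/16}).$$

Averaging, with (6) and (7), gives $\mathbb E[u^\top Au]\le1.8\,\mathbb E\|u\|^2+O(n^{-1/50})$. Since $z\ge2$, the claim follows. ∎

## A.7 Proof of Lemma 3

We have $u=r_k-r_{k+1}$ and $\mathbb E\|u\|^2=V_k-V_{k+1}$. On $\mathcal G$ the matrix $H$ is positive definite, so

$$u^\top Hu\le2r_k^\top Hr_k+2r_{k+1}^\top Hr_{k+1}.$$

The complement of $\mathcal G$ is handled by (6). Lemmas 16 and 18 now give

$$0.2(V_k-V_{k+1})\le2\eta(V_k+V_{k+1})+O(n^{-1/50})\le4\eta V_k+O(n^{-1/50}).\qquad∎$$

## A.8 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We may assume $k\le n^{1/32}$, since otherwise the conclusion holds already.

Put $N:=\mathbb E\|\xi\|^2$. By orthogonal invariance, $\mathbb E\xi=(\mathbb E\tau)b$ and $N=\mathbb E\frac1n\operatorname{tr}\phi(A)^2$. By (5), $N\ge0.9/\eta\ge36$ and $\|\mathbb E\xi\|^2\le2$. Hence $V_0\ge0.9N$.

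Fix the seed and iterate Lemma 3. We have $1-20\eta\ge e^{-40\eta}$, and the errors sum to $O(n^{-1/50}/\eta)$. Thus

$$V_k\ge\big(0.9e^{-40\eta k}-O(n^{-1/50})\big)N.$$

Suppose (a) holds on the problems (3). Project the output onto the ball of radius $\chi$, which does not increase its distance to $\xi$. Its mean squared distance to $\xi$, averaged over $Z$ and the seed, is then at most $\varepsilon N+4\chi^2\Pr(\mathcal G^c)$. For each seed, no function of the answers has mean squared error below $V_k$. As $\varepsilon\ge n^{-1/100}$, we conclude that

$$0.9e^{-40\eta k}\le\varepsilon+O(n^{-1/50})\le1.2\varepsilon.$$

For $\varepsilon\le1/2$ this gives $40\eta k\ge\frac12\log(1/\varepsilon)$. Since $\eta\le9/\sqrt\chi$, we obtain $k\ge\sqrt\chi\log(1/\varepsilon)/720$.

On the problems (3), criteria (b) and (c) bound the relative error of $\alpha$ in the quadratic forms of $XX^\top$ and $H$. Both have condition number at most $\chi$. So either criterion implies (a) on these problems with accuracy $\chi\varepsilon\le\sqrt\varepsilon$. This halves the bound. ∎

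*Proof of Theorem 5.* A method with $T$ calls uses $k=\lceil T/\lfloor\delta n\rfloor\rceil$ stages. For large $C_0$, Theorem 4 gives $k\ge2$. Hence $T\ge(k-1)\lfloor\delta n\rfloor\ge k\delta n/4$, and we may take $c=\delta/5760$. ∎

## A.9 Proof of Proposition 11

Let $M:=I+XX^\top/(\lambda\gamma n)$, whose spectrum lies in $[1,1+\chi]$. The case $y=0$ is trivial, so scale to $\|y\|=\gamma$. The residual $v:=y/\gamma-M\alpha$ is a known function of $Xw(\alpha)$.

Put $\zeta:=\sqrt\varepsilon/(2(1+\chi)^2)$, and fix a $\zeta$-net of the unit ball with at most $(3/\zeta)^n$ points. The rule can name the net point $\tilde v$ nearest to $v$ using $\lceil n\log(3/\zeta)/\log n\rceil$ indices as base-$n$ digits.

Start at $\alpha=0$ and repeat $\alpha\leftarrow\alpha+\tilde v/(1+\chi)$. The new residual has norm at most $\frac\chi{1+\chi}\|v\|+\zeta$. So it stays in the unit ball, and after $O_{\chi,\varepsilon}(1)$ steps it has norm at most $\sqrt\varepsilon/(1+\chi)$. Since $\|\alpha-\alpha^*\|\le\|v\|$ and $\|\alpha^*\|\ge1/(1+\chi)$, criterion (a) follows. ∎
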